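# The Price of Smoothed Embeddings in Every Norm and for Every Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed embedding certifies a few-shot prediction by dividing a margin by a Lipschitz constant that depends only on the noise. Both the noise and the encoder are chosen before the classes are known. We determine how much certified radius this must cost, for every attack norm on $\mathbb R^D$ and over all noise mechanisms, including discrete and input-dependent ones. The optimal worst-case loss is exactly a linear invariant of the norm, defined by factorization through $L_1$. The Euclidean norm is the cheapest, with loss about $\sqrt{2D/\pi}$, and Gaussian noise is exactly optimal for it. The $\ell_\infty$ norm costs exactly $D/\sqrt2$, and no norm costs more than $(D+1)/\sqrt2$. On a large enough domain, promising that the classes are well separated saves at most a polylogarithmic factor.

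## 1 Introduction

Few-shot classifiers assign a query to the nearest class prototype in an embedding space. Pautov et al. [1] made such classifiers certifiably robust by randomized smoothing [2, 3]. For an encoder $f$ with values in the Euclidean unit sphere, they showed that
$$g(x)=\mathbb E_{\varepsilon\sim\mathcal N(0,\sigma^2I)}f(x+\varepsilon)$$
is Lipschitz with constant $L=\sqrt{2/(\pi\sigma^2)}$. An embedding at distance $\gamma$ from the decision boundary is then certified up to radius $\gamma/L$.

This certificate is large only if $g$ keeps different classes apart. In few-shot learning, any two inputs may turn out to represent different classes. This suggests a question:

> *If the noise and the encoder can be designed freely, but must be fixed before the classes are revealed, what fraction of the ideal radius can be guaranteed?*

Known impossibility results [7, 8, 9] concern classifiers with a fixed label set. They show that, for noise of a given size per coordinate, the $\ell_p$ radius shrinks by a factor $D^{\max(0,1/2-1/p)}$. For embeddings we find the factor $D^{\max(1/2,1-1/p)}$, which is $\sqrt D$ times larger for every $p$. We assume nothing about the size or the form of the noise.

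**The contributions are the following.**

- We give an exact formula for the optimal loss in every norm, and show that uniform noise on a polytope approaches it.
- We compute the loss exactly for $\ell_1$, $\ell_2$ and $\ell_\infty$, and determine its range over all norms.
- We show that the loss persists when only well-separated classes must be certified. It does so up to logarithms for every norm, up to $\sqrt e$ for symmetric norms, and exactly for $\ell_p$ with $p=1$ or $p\ge2$.

## 2 Problem statement

### 2.1 Notation

Attacks are measured in a normed space $X=(\mathbb R^D,\|\cdot\|)$ with $D\ge2$ and dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$. Clean and attacked inputs lie in a compact convex set $\Omega$ with nonempty interior, such as $[0,1]^D$.

A *noise* is a family $(\mu_x)_{x\in\Omega}$ of probability measures on an arbitrary measurable space, such that
$$L=\sup_{x\ne y}\frac{\|\mu_x-\mu_y\|_1}{\|x-y\|}\in(0,\infty).$$
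Here $\|\cdot\|_1$ is the total variation norm, which equals $2$ for mutually singular measures. An *encoder* is a measurable map $f$ from that space to the unit sphere of $\mathbb R^d$, for any $d$. The smoothed embedding is $g(x)=\int f\,d\mu_x$.

The number $L$ is the smallest Lipschitz constant of $g$ that is valid for all encoders, as one sees by taking $f=\pm e_1$. For Gaussian noise and $X=\ell_2^D$, it is the constant of [1].

### 2.2 Few-shot classification

Suppose that $c_k$ is the prototype nearest to $g(x)$. The certified radius at $x$ is $\gamma/L$, where
$$\gamma=\min_{j\ne k}\frac{|g(x)-c_j|^2-|g(x)-c_k|^2}{2|c_j-c_k|}$$
is the distance to the decision boundary. (The formula printed in [1] squares the norm in the denominator. Its derivation gives the first power.)

Define
$$r(a,b)=\frac{|g(a)-g(b)|}{2L}.$$
If $a$ and $b$ receive different labels, a bisecting hyperplane separates $g(a)$ from $g(b)$. So one of the two has certified radius at most $r(a,b)$, whatever the prototypes and the number of shots. Conversely, with one-shot prototypes $c_k=g(a_k)$, a query $x$ is certified for class $k$ up to radius at least $\min_{j\neq k}r(a_k,a_j)-\|x-a_k\|$.

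The ideal radius is $\|a-b\|/2$. It is attained if the pair is known in advance: use one coin whose bias is proportional to a norming functional of $a-b$. The *price* of fixing the model first is
$$P(X,\Omega)=\inf_{\mu,f}\ \sup_{a\ne b}\ \frac{\|a-b\|/2}{r(a,b)}.$$

Arbitrarily close inputs may never belong to different classes. We therefore also consider a weaker demand, namely one common radius for all pairs at distance at least $\Delta$:
$$P_\Delta(X,\Omega)=\inf_{\mu,f}\ \sup_{\|a-b\|\ge\Delta}\ \frac{\Delta/2}{r(a,b)}\ \le\ P(X,\Omega).$$

## 3 Randomized smoothing

### 3.1 Background

For a matrix $T\in\mathbb R^{d\times D}$, consider representations $T=\mathbb E[UA^\top]$. Here $A\in\mathbb R^D$ is an integrable random vector, and $U\in\mathbb R^d$ is a random vector with $|U|\le1$. The *cost* of the representation is $\max_{\|v\|\le1}\mathbb E|\langle A,v\rangle|$.

Let $N(T)$ be the infimum of these costs. This is the classical norm of factorization through $L_1$, usually written $\gamma_1$ [12]. It dominates the operator norm of $T:X\to\ell_2^d$, and $N(WT)\le N(T)$ for every Euclidean contraction $W$.

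Call $T$ *expanding* if $|Tv|\ge\|v\|$ for all $v$, and put
$$\Lambda(X)=\min\{N(T):\ T\in\mathbb R^{D\times D}\text{ is expanding}\}.$$
Rectangular matrices give the same value, since $(T^\top T)^{1/2}=WT$ for a contraction $W$.

For $\theta$ uniform on the Euclidean sphere, let
$$\lambda_D=D\,\mathbb E|\theta_1|=\frac{2\,\Gamma(D/2+1)}{\sqrt\pi\,\Gamma((D+1)/2)}\sim\sqrt{\frac{2D}{\pi}}.$$

We call $X$ *symmetric* if its linear isometries have no common invariant subspace other than $0$ and $\mathbb R^D$. Examples are the $\ell_p$ norms, mixed $\ell_p(\ell_q)$ norms and Schatten norms.

### 3.2 Optimal smoothing of normalized embeddings

**The price is a linear invariant.** All proofs are in the Appendix.

**Theorem 1 (Exact price).** *For every $X$ and $\Omega$,*
$$P(X,\Omega)=\Lambda(X).$$
*The infimum is approached with $d=D$, both by finitely valued noise and by additive noise that is uniform on a convex polytope.*

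Thus neither input-dependent noise nor an embedding dimension above $D$ improves the guarantee.

**Theorem 2 (Values of the price).**

*(a) $\Lambda(\ell_2^D)=\lambda_D$, $\ \Lambda(\ell_1^D)=\sqrt D$ and $\Lambda(\ell_\infty^D)=D/\sqrt2$. For every $p\in[1,\infty]$,*
$$\tfrac1{\sqrt2}\,D^{\max(1/2,\,1-1/p)}\le\Lambda(\ell_p^D)\le D^{\max(1/2,\,1-1/p)}.$$

*(b) Every norm satisfies $\lambda_D\le\Lambda(X)\le(D+1)/\sqrt2$.*

*(c) If the noise is restricted to additive Gaussians of arbitrary covariance, the price for $\ell_p^D$ is exactly $\lambda_DD^{|1/2-1/p|}$.*

So the Gaussian noise of [1] is exactly optimal for $\ell_2$. For $\ell_1$ it loses an additional factor $\lambda_D$ against uniform noise on a cube. For $\ell_\infty$ it loses a factor tending to $2/\sqrt\pi$ against uniform noise on
$$\{z:\ |z_i|+|z_j|\le t\ \text{ for all } i\ne j\},$$
which is optimal as $t\to\infty$. In dimension three this body is the rhombic dodecahedron.

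**Separation helps little.** The lower bound in Theorem 1 comes from differentiating $g$. That argument fails for $P_\Delta$, because a map can separate distant points without having an expanding derivative. We use a volume argument in its place.

**Theorem 3 (Well-separated classes).**

*(a) If $\Omega$ contains an $X$-ball of radius $D\Delta/2$, then*
$$\frac1{\sqrt e}\max\Big\{\frac{\Lambda(X)}{(1+\ln D)^{3/2}},\ \lambda_D\Big\}\le P_\Delta(X,\Omega)\le\Lambda(X).$$

*(b) If, in addition, $X$ is symmetric, then $P_\Delta(X,\Omega)\ge\Lambda(X)/\sqrt e$.*

*(c) On the image cube, $P_\Delta(\ell_p^D,[0,1]^D)=\Lambda(\ell_p^D)$ for $2\le p\le\infty$ and $0<\Delta\le1$, and also for $p=1$ and $0<\Delta\le D$.*

For standard norms the loss also occurs on average.

**Theorem 4 (Random pairs).** *Let $\Omega=[0,1]^D$, with any noise and any encoder.*

*(a) Let $X=\ell_p^D$ with $1\le p\le2$, and let $a,b$ be independent and uniform. Then $(\mathbb E\,r(a,b)^2)^{1/2}\le D^{1/p-1/2}/(2\sqrt\pi)$, whereas the mean ideal radius is at least $D^{1/p}/6$.*

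*(b) Let $X=\ell_\infty^D$. Obtain $a$ and $b$ from a uniform image by setting one uniformly chosen coordinate to $0$ and to $1$. Then $\mathbb E\,r(a,b)\le K_G/(2D)$, where $K_G<1.79$ is Grothendieck's constant.*

## 4 Certification protocol

### 4.1 A near-optimal noise

Fix $c>\Lambda(X)$. The proof of Theorem 1 provides an expanding matrix
$$T=\sum_{i=1}^M u_ia_i^\top,\qquad |u_i|=1,\qquad \sum_i|\langle a_i,v\rangle|\le c\|v\|\ \text{ for all }v.\tag{1}$$
Suppose that $\|x\|\le R$ on $\Omega$, and let $w=\sum_i\|a_i\|_*$. On input $x$, the noise outputs $(i,\pm)$ with probability
$$\frac{\|a_i\|_*\pm\langle a_i,x\rangle/R}{2w},$$
and the encoder is $f(i,\pm)=\pm u_i$. Direct summation gives
$$g(x)=\frac{Tx}{Rw},\qquad L\le\frac c{Rw},\qquad r(a,b)\ge\frac{\|a-b\|}{2c}.\tag{2}$$

### 4.2 Estimation of the prediction

For any noise and encoder, let $\hat g(x)$ be the mean of $n$ sampled embeddings. We have $\mathbb E|\hat g-g|\le n^{-1/2}$. By the bounded differences inequality, with probability at least $1-\alpha$,
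$$|\hat g-g|\le\epsilon_n=\frac{1+\sqrt{2\ln(1/\alpha)}}{\sqrt n}.$$
The following procedure therefore errs with probability at most $\alpha$.

1. Find the prototype nearest to $\hat g(x)$ and the corresponding margin $\hat\gamma$.
2. If $\hat\gamma>\epsilon_n$, return that class with radius $(\hat\gamma-\epsilon_n)/L$. Otherwise abstain.

For the noise in Section 4.1, summing (1) over an Auerbach basis of $X$ gives $w\le cD$. So $\Delta$-separated supports have margins at least $\Delta/(2cDR)$. Hence $O\big((cDR/\Delta)^2\ln(2/\alpha)\big)$ samples recover any fixed fraction below one of the radius in (2). For $c\le2\Lambda(X)$, this is polynomial in $D$ and $R/\Delta$.

## 5 Numerical values

The lower bounds cover all encoders, so we train no models. The table evaluates Theorem 2 at two input sizes used in [1].

| Attack | $D=3072$, best noise | $D=3072$, best Gaussian | $D=21168$, best noise | $D=21168$, best Gaussian |
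|---|---|---|---|---|
| $\ell_1$ | 55.4 | 2451 | 145.5 | 16890 |
| $\ell_2$ | 44.2 | 44.2 | 116.1 | 116.1 |
| $\ell_\infty$ | 2172 | 2451 | 14968 | 16890 |

By Theorem 3(c), every smoothed embedding has two images at $\ell_\infty$ distance $1$ with $r(a,b)\le1/(\sqrt2D)$. Once $D\ge181$, this is less than one grey level, $1/255$.

## 6 Limitations

**Scope of the certificate.** The results bound the certified radius, and the true robust radius may be larger.

For Gaussian noise there are refined radii $2\sigma\Phi^{-1}(\frac12+\frac\gamma4)$ [4] and $\sigma\Phi^{-1}(\frac12+\frac\gamma2)$ [5], where $\Phi$ is the normal distribution function. These change only constants. Among three inputs, some pair has $|g(a)-g(b)|\le\sqrt3$, and for $\gamma\le\sqrt3/2$ both radii are at most $1.4\,\gamma/L$. Certificates that use more information than the margin are not covered.

**Scope of the model.** The guarantees range over all of $\Omega$, so prior knowledge of where the data lie can reduce the price. The optimal additive noises are obtained in a limit of large scale. We do not know whether the logarithm in Theorem 3(a), or its assumption on the size of $\Omega$, can be removed.

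## 7 Related work

Certificates for smoothed embeddings were developed for few-shot learning [1], retrieval [4], speaker recognition [5] and general feature encoders [6]. Center smoothing [11] treats metric-valued outputs. These works certify a given model, whereas we optimize over all models and noises.

The closest lower bounds are [7, 8, 9], and [10] for input-dependent Gaussian variance. Yang et al. [7] already view noise as an embedding into total variation distance, and they optimize uniform noise on convex bodies. Here that embedding must be followed by a linear contraction into Euclidean space, which causes the additional loss.

Several ingredients are classical.

- Lemma 1 is an elementary relative of the linearization of Lipschitz factorizations by Johnson, Maurey and Schechtman [13].
- The number $\lambda_D$ is the projection constant of $\ell_2^D$ [14]. The evaluations of $N(I)$ are standard trace computations, with $\sqrt2$ coming from Szarek's inequality [15].
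- Lemma 2 adapts Besicovitch's cube inequality [16]. Comparing such volumes with the John ellipsoid is familiar from filling problems [17].
- The determinant estimate for contact points goes back to Dvoretzky and Rogers [18]. Passing from a dual optimum to a determinant on a subspace, at logarithmic cost, follows an idea used by Matoušek, Nikolov and Talwar [19].
- The noise of Section 4.1 resembles unbiased randomized response [20].

To our knowledge, the identification of the price with $\Lambda(X)$ and its persistence for separated classes are new.

## 8 Conclusion and future work

The best worst-case Lipschitz certificate for a class-agnostic smoothed embedding is determined by one linear invariant of the attack norm. This invariant ranges from order $\sqrt D$ to order $D$. It remains open whether $P_\Delta$ and $\Lambda$ agree up to a universal constant. Another direction is to determine the price for attack metrics that do not come from norms, such as those describing semantic transformations.

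## Appendix A. Proofs

Write $J_g$ for the Jacobian of $g$. For an $m$-dimensional subspace $F$, let
$$\operatorname{vol}_F(J)=\det\big((J|_F)^\top J|_F\big)^{1/2}.$$
We omit $F$ when $F=\mathbb R^D$. The quantities $P$, $P_\Delta$ and $\Lambda$ do not depend on the choice of linear coordinates on the input space.

### A.1 Proof of Theorem 1

**Lemma 1.** *For every noise and encoder, $N(J_g(x))\le L$ for almost every $x\in\Omega$. Moreover, $g$ is a uniform limit of smooth maps $g_k$ with $N(J_{g_k})\le L$ everywhere on $\Omega$.*

*Proof.* Let $x$ be an interior point, and let $\eta$ be a smooth probability density with sufficiently small support. Near $x$, define the measures $\tilde\mu_{x}=\int\eta(x-y)\mu_y\,dy$. Averaging the Lipschitz bound gives $\|\tilde\mu_{x+tv}-\tilde\mu_x\|_1\le L|t|\|v\|$.

Difference quotients of $\eta$ converge in $L_1$. Hence those of $\tilde\mu$ converge in total variation to
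$$\nu_v=\int\partial_v\eta(x-y)\,\mu_y\,dy .$$
This signed measure is linear in $v$, and $\|\nu_v\|_1\le L\|v\|$.

Choose a probability measure dominating $\nu_{e_1},\dots,\nu_{e_D}$. Let $A$ be the vector of their densities, and let $U=f$. Then $J_{g*\eta}(x)=\mathbb E[UA^\top]$ and $\mathbb E|\langle A,v\rangle|=\|\nu_v\|_1$. Therefore $N(J_{g*\eta}(x))\le L$.

Since $g$ is Lipschitz, $J_{g*\eta}=J_g*\eta\to J_g$ almost everywhere as $\eta$ is scaled down. This proves the first claim. For the second, fix an interior point $x_0$ and take
$$g_k(x)=(g*\eta_k)\big(x_0+(1-1/k)(x-x_0)\big),$$
with the support of $\eta_k$ sufficiently small. ∎

**Lower bound.** Suppose that a noise and an encoder have loss at most $K$, so that $|g(a)-g(b)|\ge(L/K)\|a-b\|$ for all $a,b$. At almost every $x$, the matrix $(K/L)J_g(x)$ is expanding and has $N$-norm at most $K$. Hence $K\ge\Lambda(X)$.

**Finitely valued noise.** Fix $c>\Lambda(X)$, and take an expanding matrix with a representation $(A,U)$ of cost below $c$. Approximate $A$ in $L_1$, and $U$ uniformly, by finitely valued random vectors. Absorb the probabilities and the lengths of the values of $U$ into the vectors $a_i$, and drop zero terms. Perturb the $a_i$ so that no two are parallel.

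These steps change the matrix, and increase the cost, arbitrarily little. After rescaling by a factor close to $1$ we obtain (1). Then (2) gives $P\le c$.

**Additive noise.** We use Minkowski's theorem [21]: if distinct unit vectors $n_k$ span $\mathbb R^D$, and $\sum\alpha_kn_k=0$ with all $\alpha_k>0$, then some convex polytope has exactly the outer facet normals $n_k$ and facet areas $\alpha_k$.

The $a_i$ span $\mathbb R^D$ because $T$ is invertible. So there is a polytope $H$ with normals $\pm a_i/|a_i|$ and facet areas $|a_i|/2$. Translate it so that $0$ is interior, and let $V$ be its volume. Let $\mu_x$ be uniform on $x+tH$. Put $f=\pm u_i$ on the cone over the facet with normal $\pm a_i/|a_i|$.

The symmetric difference of $H$ and $H+v$ is covered by the prisms swept out by the facets. Its volume is therefore at most $\sum_i|\langle a_i,v\rangle|$, which gives $L\le c/(tV)$.

Also $g(x)=G(x/t)$, where $G(y)=V^{-1}\int_Hf(z+y)\,dz$. The map $G$ is Lipschitz, and by the divergence theorem its weak derivative is
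$$J_G(y)=V^{-1}\int_{\partial H}f(z+y)\,n(z)^\top dS(z).$$
The encoder is continuous at relative interior points of facets. By dominated convergence, the right side tends to $T/V$ as $y\to0$. So, as $t\to\infty$, the map $x\mapsto tVg(x)-Tx$ has Lipschitz constant $o(1)$ on $\Omega$. The loss is thus at most $c+o(1)$. ∎

### A.2 Proof of Theorem 2

We say that $X$ is in *John position* if the Euclidean unit ball is the ellipsoid of largest volume inside the unit ball of $X$. In this position $\|v\|\le|v|$, and every expanding $T$ has $\operatorname{vol}(T)\ge1$. John's theorem [21] provides a finitely valued random vector $u$ with
$$|u|=\|u\|_*=1,\qquad \mathbb E\,uu^\top=I/D.\tag{3}$$

Suppose that $X$ is symmetric and in John position. Its isometries are then orthogonal, by uniqueness of the John ellipsoid. Given $J$, let $M=(J^\top J)^{1/2}$ and average $O^\top MO$ over the isometries $O$. The average is symmetric and has invariant eigenspaces, so it equals $(\operatorname{tr}M/D)I$. Since $N(O^\top MO)=N(M)\le N(J)$, the AM–GM inequality gives
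$$N(J)\ge N(I)\operatorname{vol}(J)^{1/D},\qquad\text{and hence}\qquad\Lambda(X)=N(I).\tag{4}$$

**(a)** The John ellipsoid of $\ell_p^D$ is the Euclidean ball of radius $1/\kappa_p$, where $\kappa_p=D^{\max(0,1/p-1/2)}$. In standard coordinates, (4) therefore reads $\Lambda(\ell_p^D)=\kappa_pN(I)$.

If $I=\mathbb E[UA^\top]$, taking traces gives $\mathbb E|A|\ge D$. For $p=2$, testing the cost on a uniform unit vector gives $N(I)\ge\lambda_D$. The representation $U=\theta$, $A=D\theta$ attains this value.

Szarek's inequality [15] states that $\mathbb E|\langle a,\xi\rangle|\ge|a|/\sqrt2$ for a uniform sign vector $\xi$. Testing the cost on $D^{-1/p}\xi$ gives $N(I)\ge D^{1-1/p}/\sqrt2$. The representation $U=e_i$, $A=De_i$, with $i$ uniform, gives $N(I)\le D^{1-1/p}$. For $p=1$ this is sharp, because $N(I)$ is at least the operator norm, which is $1$.

For $p=\infty$, choose a uniform pair $i\ne j$ and a uniform sign $s$. Put $U=(e_i+se_j)/\sqrt2$ and $A=DU$. Then $\mathbb E[UA^\top]=I$. Since $\mathbb E_s|v_i+sv_j|=\max(|v_i|,|v_j|)$, the cost is $D/\sqrt2$.

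Applying the construction of A.1 to the last two representations gives the two polytopes named after Theorem 2.

**(b)** Put $X$ in John position. Its unit ball contains the Euclidean ball, so its norm $N$ dominates the corresponding norm for $\ell_2^D$. By (4) for $\ell_2^D$,
$$N(J)\ge\lambda_D\operatorname{vol}(J)^{1/D}.\tag{5}$$
This proves $\Lambda(X)\ge\lambda_D$.

For the upper bound, take independent $u,u'$ as in (3) and an independent uniform sign $s$. Put $A=u+su'$ and $U=A/|A|$, with $U=0$ if $A=0$. The cost is at most $1$, because
$$\mathbb E_s|\langle A,v\rangle|=\max(|\langle u,v\rangle|,|\langle u',v\rangle|)\le\|v\|.$$
Convexity gives $y^{-1/2}\ge2^{-1/2}(1-(y-2)/4)$ for $y>0$. We apply this to $y=|A|^2=2+2s\langle u,u'\rangle$ and obtain
$$\mathbb E[UA^\top]\succeq\frac1{\sqrt2}\,\mathbb E\Big[AA^\top\Big(1-\frac{s\langle u,u'\rangle}2\Big)\Big]=\frac1{\sqrt2}\Big(\frac2D-\frac1{D^2}\Big)I .$$
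The last step uses $\mathbb E[\langle u,u'\rangle\,uu'^\top]=I/D^2$. Rescaling this symmetric matrix makes it expanding, so
$$\Lambda(X)\le\frac{\sqrt2D^2}{2D-1}\le\frac{D+1}{\sqrt2}.$$

**(c)** A singular covariance gives $L=\infty$. So let the covariance be $\Sigma\succ0$, and put $B=\Sigma^{-1/2}$. Then $\|\mu_x-\mu_y\|_1=4\Phi(|B(x-y)|/2)-2$, and hence $L=\sqrt{2/\pi}\,\|B\|_{p\to2}$.

Apply Lemma 1 and (5) with the Euclidean norm $|Bv|$ on the input. This gives, almost everywhere,
$$\lambda_D\operatorname{vol}(J_g)^{1/D}\le\sqrt{2/\pi}\,(\det B)^{1/D}.$$
If the loss is $K$, then $(K/L)J_g$ is expanding, so $(K/L)\operatorname{vol}(J_g)^{1/D}\ge\kappa_p$. Therefore
$$K\ge\frac{\kappa_p\lambda_D\|B\|_{p\to2}}{(\det B)^{1/D}}.$$

We have $(\det B)^{1/D}\le\|B\|_{\rm HS}/\sqrt D$. Testing $B$ on coordinate vectors and on random sign vectors gives $\|B\|_{p\to2}\ge\|B\|_{\rm HS}\max(D^{-1/2},D^{-1/p})$. Hence $K\ge\lambda_DD^{|1/2-1/p|}$.

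Conversely, take $\Sigma=\sigma^2I$ and $f(z)=z/|z|$. As $\sigma\to\infty$, the matrix $\sigma J_g$ tends uniformly on $\Omega$ to $(\mathbb E|Z|/D)I$, where $Z$ is a standard Gaussian vector. Since $\mathbb E|Z|\cdot\mathbb E|\theta_1|=\sqrt{2/\pi}$, the loss tends to $\lambda_DD^{|1/2-1/p|}$. ∎

### A.3 Proof of Theorem 3

The upper bounds follow from Theorem 1. For the lower bounds, fix a noise and an encoder, and let
$$\rho=\inf\{|g(a)-g(b)|:\ \|a-b\|\ge\Delta\}.$$
We may assume that $\rho>0$. The loss to be bounded from below is $L\Delta/\rho$.

**Lemma 2.** *Let $F$ be an $m$-dimensional subspace, and let $\|u_1\|_*,\dots,\|u_m\|_*\le1$. Suppose that the restrictions of the $u_j$ to $F$ have determinant of absolute value $\delta>0$ in an orthonormal basis of $F$. Suppose also that $\Omega$ contains a translate $Q$ of the box*
$$\{v\in F:\ |\langle u_j,v\rangle|\le\Delta/2\ \text{ for all }j\}.$$
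*Then some matrix $J$ satisfies $N(J)\le L$ and $\operatorname{vol}_F(J)\ge\delta(\rho/\Delta)^m$.*

*Proof.* Points on opposite faces $Q_j^-$ and $Q_j^+$ are at distance at least $\Delta$. For the maps $g_k$ of Lemma 1, the sets $g_k(Q_j^-)$ and $g_k(Q_j^+)$ are therefore at distance at least $\rho_k$, where $\rho_k\to\rho$. Take $k$ so large that $\rho_k>0$.

Define a Lipschitz map $\psi:Q\to\mathbb R^m$ by
$$\psi_j(x)=\operatorname{dist}\big(g_k(x),\,g_k(Q_j^-)\big).$$
Then $\psi_j=0$ on $Q_j^-$ and $\psi_j\ge\rho_k$ on $Q_j^+$. By the Poincaré–Miranda theorem, $\psi(Q)\supseteq[0,\rho_k]^m$. The area formula gives $\int_Q|\det d\psi|\ge\rho_k^m$.

Wherever $\psi$ is differentiable, $|d\psi_j(v)|\le|J_{g_k}v|$ for all $v\in F$. So $d\psi_j(v)=\langle\beta_j,J_{g_k}v\rangle$ for some $\beta_j\in J_{g_k}F$ with $|\beta_j|\le1$. Hadamard's inequality now gives $|\det d\psi|\le\operatorname{vol}_F(J_{g_k})$.

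The $m$-dimensional volume of $Q$ is $\Delta^m/\delta$. Hence $\operatorname{vol}_F(J_{g_k})\ge\delta(\rho_k/\Delta)^m$ at some point of $Q$. Let $k\to\infty$ and use the compactness of $\{J:N(J)\le L\}$. ∎

**Choice of the box.** Given $F$, choose the $u_j$ in the dual unit ball so as to maximize $\delta$. By Cramer's rule, every functional in that ball restricts on $F$ to a combination of the $u_j$ with coefficients in $[-1,1]$. Thus $\|v\|\le\sum_j|\langle u_j,v\rangle|$ on $F$. The box lies in an $X$-ball of radius $m\Delta/2$, so a translate of it fits in $\Omega$ under the assumption of (a).

Let $u$ be any random vector in the dual unit ball, and let $F$ be spanned by $m$ orthonormal eigenvectors of $\mathbb E\,uu^\top$ with eigenvalues $s_1,\dots,s_m>0$. For $m$ independent copies of $u$, expanding the determinant on $F$ shows that its expected square is $m!\,s_1\cdots s_m$. Since $m!\ge(m/e)^m$, Lemma 2 yields a matrix $J$ with
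$$N(J)\le L,\qquad \operatorname{vol}_F(J)^{1/m}\ge\frac\rho\Delta\sqrt{\frac me}\;(s_1\cdots s_m)^{1/(2m)}.\tag{6}$$

**Part (b), and the bound $\lambda_D/\sqrt e$ in (a).** Use John position, $F=\mathbb R^D$ and the vector in (3). Then (6) gives $\operatorname{vol}(J)^{1/D}\ge\rho/(\Delta\sqrt e)$. Combining this with (4) proves (b). Combining it with (5) gives $L\Delta/\rho\ge\lambda_D/\sqrt e$ for every norm.

**The remaining bound in (a).** Write $\Lambda=\Lambda(X)$, and choose coordinates in which a minimizer in the definition of $\Lambda$ is the identity. Then $N(I)=\Lambda$ and $|u|\le\|u\|_*$ for all $u$. The set
$$C=\{u:\ |u|=\|u\|_*=1\}$$
is compact. It is nonempty, since otherwise a smaller multiple of $I$ would be expanding.

**Lemma 3.** *There is a random vector $u\in C$ such that $S=\mathbb E\,uu^\top$ satisfies $\Lambda\operatorname{tr}(MS)\le N(M)$ for every $M\in\mathbb R^{D\times D}$.*

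*Proof.* We first show that $N(M)\le\Lambda$ implies $\min_{u\in C}\langle u,Mu\rangle\le1$. Suppose not, and set $T_t=(1-t)I+tM$. Then $N(T_t)\le\Lambda$ for $0\le t\le1$.

An invertible $T$ is expanding exactly when $|T^{-\top}u|\le1$ on the dual unit ball. Uniformly on that ball,
$$|T_t^{-\top}u|^2=|u|^2-2t\big(\langle u,Mu\rangle-|u|^2\big)+O(t^2).$$
In a neighbourhood of $C$, the bracket is bounded below by a positive constant. Outside that neighbourhood, $|u|$ is bounded away from $1$. So for small $t>0$ the maximum over the ball is strictly below $1$. A smaller multiple of $T_t$ is then expanding, which contradicts minimality.

Now apply the minimax theorem to $\operatorname{tr}(MS)$ on the compact convex sets $\{M:N(M)\le\Lambda\}$ and $\operatorname{conv}\{uu^\top:u\in C\}$. It gives an $S$ in the second set with $\operatorname{tr}(MS)\le1$ for every $M$ in the first. The lemma follows by homogeneity. ∎

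Let $s_1\ge\dots\ge s_D\ge0$ be the eigenvalues of $S$. They sum to $1$, and $\sum_{m\le D}1/m\le1+\ln D$. Hence some $m$ satisfies
$$ms_m\ge\frac1{1+\ln D}.$$
Let $F$ be spanned by the top $m$ eigenvectors, and take $J$ from (6).

By polar decomposition, there is a contraction $W$ for which $\operatorname{tr}(WJS)$ is the sum of the singular values of $JS$. Restricting $JS$ to $F$ cannot increase this sum. The product of the $m$ singular values of the restriction is $\operatorname{vol}_F(J)\,s_1\cdots s_m$. Lemma 3, the AM–GM inequality and (6) now give
$$L\ge N(WJ)\ge\Lambda\,m\big(\operatorname{vol}_F(J)\,s_1\cdots s_m\big)^{1/m}\ge\Lambda\,\frac\rho\Delta\,\frac{(ms_m)^{3/2}}{\sqrt e}.$$
This proves (a).

**Part (c).** For $p\ge2$, the space $\ell_p^D$ is in John position. Apply Lemma 2 with $F=\mathbb R^D$ and $u_j=e_j$. Then $\delta=1$, and the box is a cube of side $\Delta\le1$. By (4), $L\ge\Lambda\rho/\Delta$.

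For $p=1$, consider the vertices of a subcube of side $\Delta/D$. Enflo's inequality [22] states that, for any map from these vertices to Euclidean space, the mean squared length of a main diagonal is at most $D$ times the mean squared length of an edge. Hence $\rho^2\le D(L\Delta/D)^2$, that is, $L\Delta/\rho\ge\sqrt D$. ∎

### A.4 Proof of Theorem 4

**(a)** Let $J=\mathbb E[UA^\top]$ be a representation of cost $c$ for $\ell_p^D$. Since $\|v\|_p\le\kappa_p|v|$, we have $\mathbb E|\langle A,v\rangle|\le c\kappa_p|v|$. With $Z$ an independent standard Gaussian vector in $\mathbb R^d$, the usual proof of the little Grothendieck inequality gives
$$\|J\|_{\rm HS}^2=\mathbb E\langle U,JA\rangle\le\mathbb E|JA|=\sqrt{\tfrac\pi2}\,\mathbb E|\langle A,J^\top Z\rangle|\le\sqrt{\tfrac\pi2}\,c\,\kappa_p\|J\|_{\rm HS}.$$
By Lemma 1, $\|J_g\|_{\rm HS}^2\le\frac\pi2\kappa_p^2L^2$ almost everywhere. The unit cube has Poincaré constant $1/\pi^2$, so
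$$\mathbb E|g(a)-g(b)|^2\le\frac2{\pi^2}\int_\Omega\|J_g\|_{\rm HS}^2\le\frac{\kappa_p^2L^2}\pi .$$
Dividing by $4L^2$ gives the bound on $r$. Finally, $\mathbb E\|a-b\|_p\ge D^{1/p-1}\,\mathbb E\|a-b\|_1=D^{1/p}/3$.

**(b)** Grothendieck's inequality [23] states that, for unit vectors $w_i$ and $|U|\le1$,
$$\mathbb E\sum_iA_i\langle U,w_i\rangle\le K_G\max_{\|v\|_\infty\le1}\mathbb E|\langle A,v\rangle|.$$
Choosing $w_i$ in the direction of $Je_i$ gives $\sum_i|Je_i|\le K_GN(J)$. Integrating along the chosen coordinate and using Lemma 1, we obtain
$$\mathbb E|g(a)-g(b)|\le\frac1D\int_\Omega\sum_i|J_ge_i|\le\frac{K_GL}D .$$
Dividing by $2L$ completes the proof. ∎
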